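# UNIVERSALLY CONSISTENT ESTIMATION OF JUMP SURFACES UNDER I.I.D. ERRORS

Claude

*Autonomous unpublished manuscript*

SUMMARY. We consider regression with additive i.i.d. errors that are independent of the design. A single estimator is shown to recover the closed essential graph of the regression function, a.s. in Hausdorff distance. This holds for every bounded Borel function, every compactly supported design distribution and every error distribution, a centering convention fixing the additive constant. No continuity or moment condition is used. In the model of Qiu (1997), the jump location curve and the absolute jump magnitude can then be estimated uniformly when the components are merely continuous and the magnitude does not vanish. The rotational difference kernel estimator can be inconsistent in that case. For compact families of response distributions, we give a necessary and sufficient condition for such universal recovery. It fails for binary responses, and for normal errors whose variance may vary with location over an interval, however short.

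AMS 2020 *subject classifications.* Primary 62G08; secondary 62G20, 62H35.

*Key words and phrases.* Jump regression function; universal consistency; Hausdorff distance; edge preserving smoothing; mixtures; heat equation.

## 1. Introduction

A reconstruction of a faulted surface should show every piece of the surface and nothing else. Local averaging violates the second requirement, because it joins the two sides of a fault by a ramp. The ramp covers little area, so integrated losses hardly notice it. In the Hausdorff distance between graphs, it leaves an error that does not vanish as the sample grows. We ask what must be assumed for this error to tend to zero.

Qiu (1997) formulated the bivariate model

$$f(x,y)=g(x,y)+C(x)I_{y>\phi(x)},\qquad (x,y)\in[0,1]^2, \tag{1.1}$$

with $g$, $C$ and $\phi$ continuous. His rotational difference kernel estimator (RDKE) maximizes a difference of one-sided kernel averages over directions. Its consistency theorem needs more than the model provides: a Lipschitz $g$, a twice continuously differentiable $\phi$, errors with finite variance and a nearly uniform design. Qiu's aim was to use few conditions on the design and on $f$. He also asked whether the cost of the direction search could be reduced without giving up this generality.

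Related work keeps regularity conditions of one kind or another. Korostelev and Tsybakov (1993) gave minimax rates over smoothness classes of boundaries. Qiu (2002) reduced the direction search, Garlipp and Müller (2007) studied a robust rotational detector, and Bengs *et al.* (2019) constructed confidence sets for smooth jump curves. Chu *et al.* (1998) and Hillebrand and Müller (2007) studied smoothers that preserve edges and corners of piecewise smooth images. Gunsilius and Van Dijcke (2023) took a Mumford–Shah approach. Henneuse (2024) treated piecewise uniformly continuous functions under a geometric condition on the jump set.

There is also a regression theory without smoothness conditions (Stone, 1977; Devroye *et al.*, 1994), but these results concern integrated losses. Supports have been estimated from noisy data by deconvolution, with a known error law (Meister, 2006; Genovese *et al.*, 2012) or with an unknown law under conditions on the signal distribution (Capitao-Miniconi *et al.*, 2023). We know of no Hausdorff consistency theorem that covers all regression functions and all error laws.

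Our model is

$$Z_i=f(u_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.2}$$

where $u_i\in R^d$ and $f$ is a Borel function. The errors are i.i.d., independent of the design, and have an unknown law. We center them by

$$E\arctan\varepsilon_1=0. \tag{1.3}$$

Every law satisfies (1.3) after a unique translation, and laws symmetric about zero satisfy it as they stand. So (1.3) only fixes the additive constant in $f$.

Let $\mu$ be the design distribution, and let $\nu$ be the law of $(U,f(U))$ for $U\sim\mu$. The *surface* $G$ is the support of $\nu$. Thus $(u,v)\in G$ if and only if

$$\mu\{u':|u'-u|<\delta,\ |f(u')-v|<\delta\}>0\quad\text{for all }\delta>0.$$

If $f$ is continuous, $G$ is its graph over the support of $\mu$. In model (1.1), $G$ consists of two closed sheets.

We now define the estimator. Choose sequences with

$$h_n\to0,\qquad m_n/\log n\to\infty,\qquad m_n/(nh_n^d)\to0.$$

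The default choice is $h_n=(n^{-1}\log^2n)^{1/d}$ and $m_n=(\log n)^{3/2}$. Put $s_n=(\log n/m_n)^{1/2}$. Divide $R^d$ into a grid of half-open cubes of side $h_n$. If a cube contains at least $m_n$ design points, the set $B$ of their indices is called a *block*. Define its height $v_B$ and its concentration $\kappa_B$ by

$$\sum_{i\in B}\arctan(Z_i-v_B)=0,\qquad \kappa_B=\frac1{|B|^2}\sum_{i,j\in B}e^{-|Z_i-Z_j|}.$$

Let $e_B=\max_{B'}\kappa_{B'}-\kappa_B$. A block, and each of its indices, is *kept* if

$$e_B\le\eta_n,\qquad\text{where}\quad \eta_n=\Big(s_n+\frac1n\sum_{B'}|B'|e_{B'}\Big)^{1/2}. \tag{1.4}$$

Write $v_i=v_B$ for $i\in B$. The *trimmed block estimator* (TBE) is

$$\hat G_n=\{(u_i,v_i): i\text{ is kept}\}.$$

REMARK 1.1. Preferring windows with small dispersion is an old idea (Nagao and Matsuyama, 1979; McDonald and Owen, 1986). Two points make it work universally. First, mixing different translates of any error law lowers the expected concentration. Second, the threshold (1.4) follows the unknown speed at which $f$ becomes nearly constant within blocks. It tends to zero, yet it discards at most a fraction $\eta_n$ of the data.

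REMARK 1.2. Sort the responses in a block as $z_1\le z_2\le\cdots$. The sums $a_j=\sum_{i<j}e^{-(z_j-z_i)}$ satisfy $a_{j+1}=e^{-(z_{j+1}-z_j)}(a_j+1)$. So the TBE needs $O(n\log n)$ operations and the solution of one monotone scalar equation per block. No direction is searched.

Section 2 states the universal consistency theorem and applies it to model (1.1). Section 3 treats jump sets that have no explicit form. Section 4 determines which compact families of response laws allow the same conclusion. It also shows that the RDKE can fail when $g$ and $\phi$ are only continuous. The proof of the main theorem is in the Appendix.

Two limitations should be noted. The results are asymptotic, and a rate is given only for the jump location in model (1.1), under further conditions. Also, although $d$ is arbitrary, it is fixed, and we do not address the sparsity of data in high dimensions.

## 2. Strong Consistency of the TBE

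The design points may depend on $n$. We use the following assumption.

(D) The points $(u_i,f(u_i))$, $i\le n$, belong to $G$, and their empirical distribution converges weakly to $\nu$.

REMARK 2.1. Suppose the design is i.i.d., or stationary and ergodic, with marginal law $\mu$. Then (D) holds a.s. for *every* $\mu$ and *every* Borel $f$. To see this, apply the ergodic theorem to a countable convergence determining class of functions. In this case we condition on the design.

REMARK 2.2. Assumption (A) of Qiu (1997) provides a partition of $[0,1]^2$ into sets $\Delta_i\ni u_i$ whose diameters are $O(n^{-1/2})$ and whose areas are $(1+o(1))/n$, uniformly in $i$. In model (1.1) with $0<\phi<1$, this implies (D) with $\mu$ uniform. Indeed, the whole graph of $f$ lies in $G$, and the relevant Riemann sums converge because $f$ is continuous almost everywhere.

Write $d_H$ for the Hausdorff distance.

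THEOREM 2.1. *Assume (1.2), (1.3) and (D), with an arbitrary error distribution. With probability one:*

*(i)* $\sup_{z\in\hat G_n}\operatorname{dist}(z,G)\to0$;

*(ii)* $\operatorname{dist}(z,\hat G_n)\to0$ *for every* $z\in G$;

*(iii) for every $\delta>0$, all but $o(n)$ indices are kept and satisfy $|v_i-f(u_i)|\le\delta$.*

Distance functions are 1-Lipschitz, so (ii) is uniform on compact sets. Together with Remark 2.1 this gives the following.

COROLLARY 2.1. *If $G$ is compact in Theorem 2.1, then $d_H(\hat G_n,G)\to0$ a.s. In particular, this holds for every bounded Borel $f$, every i.i.d. or stationary ergodic design with bounded support, and every error law centered by (1.3).*

To locate jumps, we extend the TBE by nearest neighbors. Suppose $G$ is compact and the support $\Omega$ of $\mu$ is known. Then $\Omega$ is the projection of $G$. Let

$$G_n^*=\{(u,v_i):u\in\Omega,\ u_i\text{ is a nearest kept design point to }u\},$$

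with all ties retained. This is a compact set containing $\hat G_n$. Every $u\in\Omega$ is within $d_H(\hat G_n,G)$ of a kept design point, so

$$d_H(G_n^*,G)\le2d_H(\hat G_n,G)\to0,\quad a.s. \tag{2.1}$$

The estimated jump magnitude at $u$ is

$$J_n(u)=\operatorname{diam}\{v:(u,v)\in G_n^*\}.$$

It takes finitely many values. In model (1.1), let $\hat\phi(x)$ be any maximizer of $J_n(x,\cdot)$ over $[0,1]$, and put $\hat C(x)=J_n(x,\hat\phi(x))$.

THEOREM 2.2. *In model (1.1)–(1.3), let $g$, $C$ and $\phi$ be continuous, with $C(x)\ne0$ and $0<\phi(x)<1$ for all $x$. Assume (D) with $\Omega=[0,1]^2$. Then*

$$\sup_{0\le x\le1}|\hat\phi(x)-\phi(x)|\to0,\qquad \sup_{0\le x\le1}\big|\hat C(x)-|C(x)|\big|\to0,\quad a.s.$$

PROOF. The set $G$ is contained in the union of the graph of $g$ over $\{y\le\phi(x)\}$ and the graph of $g+C$ over $\{y\ge\phi(x)\}$. By (2.1) and uniform continuity, there are a.s. numbers $\gamma_n\to0$ such that each $(x,y,v)\in G_n^*$ is of one of two types:

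$$\begin{aligned}\text{low:}&\quad |v-g(x,y)|\le\gamma_n,\quad y\le\phi(x)+\gamma_n;\\ \text{high:}&\quad |v-g(x,y)-C(x)|\le\gamma_n,\quad y\ge\phi(x)-\gamma_n.\end{aligned}$$

Take $n$ so large that $4\gamma_n$ is smaller than the minima of $|C|$, $\phi$ and $1-\phi$. Fix $x$. The set of $y$ over which there is a low point and the set of $y$ over which there is a high point are closed and cover $[0,1]$. The first contains 0 and the second contains 1. Hence they intersect.

On the intersection, $|y-\phi(x)|\le\gamma_n$ and $J_n(x,y)$ is within $2\gamma_n$ of $|C(x)|$. Outside it, $J_n(x,y)\le2\gamma_n<|C(x)|-2\gamma_n$. So $\hat\phi(x)$ lies in the intersection, and both conclusions follow. ∎

The convergence holds up to the boundary of the design region. The same proof applies when $x$ ranges over $[0,1]^{d-1}$. We next show that the estimator adapts to the regularity of the curve.

THEOREM 2.3. *In Theorem 2.2, suppose that the design is as in Remark 2.2 and that $g$ and $C$ are Hölder continuous of some positive order. Use the default sequences, so that $h_n=n^{-1/2}\log n$. If $\omega$ is the modulus of continuity of $\phi$, then a.s., for all large $n$,*

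$$\sup_{0\le x\le1}|\hat\phi(x)-\phi(x)|\le\omega(5h_n)+5h_n.$$

PROOF. Each grid square inside $[0,1]^2$ contains $(1+o(1))\log^2n$ design points, so it forms a block. Suppose it lies on one side of the curve. Then $f$ oscillates on it by $O(h_n^\alpha)$ for some $\alpha>0$. By Lemma 1(a) and (A.2) in the Appendix,

$$e_B\le O(h_n^\alpha)+8s_n\le s_n^{1/2}\le\eta_n$$

for large $n$. All such blocks are therefore kept.

Let $|y-\phi(x)|>\omega(5h_n)+5h_n$. The part of the unit square within $5h_n$ of $(x,y)$ lies on one side of the curve. It contains a whole grid square lying within $3h_n$ of $(x,y)$, and this square is kept. So the nearest kept design points are within $3h_n$ of $(x,y)$, and all design points of their blocks are within $5h_n$.

By (A.3) and Lemma 2, the height of each kept block is within $o(1)$ of the value of $f$ at one of its design points, uniformly over kept blocks. Hence $J_n(x,y)=o(1)$, uniformly over the points considered. By Theorem 2.2, $y$ cannot be a maximizer when $n$ is large. ∎

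REMARK 2.3. For a curve of Hölder smoothness $\beta$, the rate is $(n^{-1/2}\log n)^{\min(\beta,1)}$. The rate given by Qiu (1997) for $C^2$ curves is $n^{-1/8}$. On the regular grid, two constant curves between adjacent rows give identical data. So do two curves that differ by a bump between adjacent columns. Hence the power of $n$ cannot be improved over the designs of Remark 2.2 (cf. Korostelev and Tsybakov, 1993).

## 3. Jump Locations in a More General Case

We now allow any dimension and jump sets with no explicit form. Put $G(u)=\{v:(u,v)\in G\}$ and

$$\Gamma=\{u\in\Omega:\operatorname{diam}G(u)>0\},\qquad \hat\Gamma_n(t)=\{u\in\Omega:J_n(u)\ge t\}.$$

We say that $f$ has a *gap* of length at least $c$ at $u$ if there are $a,b\in G(u)$ with $b-a\ge c$ and $G(u)\cap(a,b)=\emptyset$.

THEOREM 3.1. *Under the conditions of Theorem 2.1, suppose that $G$ is compact, $\Omega$ is locally connected and $\Gamma\ne\emptyset$.*

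*(i) If $f$ has a gap of length at least $c>0$ at every point of $\Gamma$, then $d_H(\hat\Gamma_n(t),\Gamma)\to0$ a.s. for every $t\in(0,c)$.*

*(ii) Suppose $f=g+CI_D$ on $\Omega$, where $g$ and $C$ are continuous, $C$ does not vanish and $D$ is a Borel set. Suppose also that $\Gamma$ is connected. Let $t_n$ be the midpoint of the longest interval between consecutive elements of $\{0\}\cup J_n(\Omega)$. Then $d_H(\hat\Gamma_n(t_n),\Gamma)\to0$ a.s.*

PROOF. Work on the event where (2.1) holds. Suppose $w_n\to u$ in $\Omega$ and $J_n(w_n)\to j$ along a subsequence. The highest and lowest points of $G_n^*$ over $w_n$ have limit points in $G$. Therefore

$$j=|v-v'|\quad\text{for some }v,v'\in G(u). \tag{3.1}$$

In particular, every limit point of the sets $\hat\Gamma_n(t)$ lies in $\Gamma$.

Conversely, let $(a,b)$ be a gap at $u\in\Gamma$ with $b-a\ge c$, and let $0<2\delta<c-t$. The segment $\{u\}\times[a+\delta,b-\delta]$ is at positive distance from $G$. So $u$ has arbitrarily small connected neighborhoods $V$ in $\Omega$ such that $V\times[a+\delta,b-\delta]$ misses $G_n^*$ for large $n$.

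Let $V_-$ be the set of points of $V$ over which $G_n^*$ has a height at most $a+\delta$. Define $V_+$ in the same way with heights at least $b-\delta$. These sets are closed in $V$ and cover it. Both are nonempty for large $n$, since $(u,a)$ and $(u,b)$ belong to $G$. Hence they share a point $w$, and

$$J_n(w)\ge b-a-2\delta>t. \tag{3.2}$$

Thus $\operatorname{dist}(u,\hat\Gamma_n(t))\to0$. The set $\Gamma=\{u:\operatorname{diam}G(u)\ge c\}$ is compact, so (i) follows.

In case (ii), $G(u)\subset\{g(u),g(u)+C(u)\}$, and $|C|$ maps $\Gamma$ onto an interval $[c,c']$ with $c>0$. By (3.1), every limit point of the sets $\{0\}\cup J_n(\Omega)$ lies in $\{0\}\cup[c,c']$. By (3.1) and (3.2), with $V$ and $\delta$ shrinking, each point of $[c,c']$ is approached. So these sets converge to $\{0\}\cup[c,c']$, and $t_n\to c/2$. Eventually $\hat\Gamma_n(3c/4)\subset\hat\Gamma_n(t_n)\subset\hat\Gamma_n(c/4)$, and (i) completes the proof. ∎

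REMARK 3.1. Part (i) allows junctions, cusps, infinitely many components and jump sets of positive measure. In part (ii), $\Gamma$ is the set of points all of whose neighborhoods give positive mass to both $D$ and its complement. No lower bound on $|C|$ has to be known there. For a design with full support in the unit square, this covers every Jordan curve in the interior of the square.

## 4. Other Error Structures

Let $\mathcal P$ be a known, weakly compact set of probability laws on $R$, and let $T:\mathcal P\to R$ be continuous. In this section the pairs $(u_i,Z_i)$ are i.i.d., unless stated otherwise. We have $u_i\sim\mu$, and the law of $Z_i$ given $u_i=u$ is $P_u$. The map $u\mapsto P_u$ is an unknown Borel map into $\mathcal P$. The target is the surface $G$ of $f(u)=T(P_u)$. Consider the following condition.

(E) If $P\in\mathcal P$ equals a mixture $\int Q\,\pi(dQ)$, where $\pi$ is a probability measure on $\mathcal P$, then $T(P)\in T(\operatorname{supp}\pi)$.

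THEOREM 4.1. *If (E) holds, there is an estimator for which conclusions (i)–(iii) of Theorem 2.1 hold for every $\mu$ and every Borel map $u\mapsto P_u$. If (E) fails, then, even for $\mu$ uniform on $[0,1]^d$, no estimator satisfies $d_H(\hat G_n,G)\to0$ in probability for all such maps.*

PROOF. *Sufficiency.* Let $\chi_P$ be the characteristic function of $P$, and put

$$\|P-Q\|^2=\int\frac{|\chi_P(t)-\chi_Q(t)|^2}{\pi(1+t^2)}\,dt.$$

This is a kernel distance in the sense of Gretton *et al.* (2012). It separates laws, is at most 2, and is continuous under weak convergence. So it metrizes $\mathcal P$.

Let $\hat P_B$ be the empirical law of the responses in a block, and let $\bar P_B=|B|^{-1}\sum_{i\in B}P_{u_i}$. Let $P_B$ minimize $\|\hat P_B-P\|$ over $\mathcal P$. Now define $e_B$ as this minimum, put $v_B=T(P_B)$, and keep blocks by (1.4).

Given the design, $E\|\hat P_B-\bar P_B\|^2\le1/|B|$. Changing one response changes this distance by at most $2/|B|$. As in Lemma 1(b), a.s. for large $n$,

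$$\max_B\|\hat P_B-\bar P_B\|\le4s_n. \tag{4.1}$$

For $j\in B$ let $r_j=|B|^{-1}\sum_{i\in B}\|P_{u_i}-P_{u_j}\|$. By Lusin's theorem, $u\mapsto P_u$ is uniformly continuous on compact sets $K$ of measure arbitrarily close to one. Repeat the count in Lemma 3, calling $i$ regular when $u_i\in K$ and using the strong law. It shows that a.s. all but $o(n)$ indices lie in blocks and $\sum_jr_j=o(n)$. By (4.1), for $j\in B$,

$$e_B\le r_j+4s_n,\qquad \|P_B-P_{u_j}\|\le2(r_j+4s_n).$$

Thus $\eta_n\to0$. At most $n\eta_n$ indices lie in discarded blocks, and $T$ is uniformly continuous, so (iii) holds. Then (ii) follows as in the proof of Theorem 2.1.

If (i) failed, there would be $\delta>0$ and, along a subsequence, kept blocks with $|v_B-f(u_i)|\ge\delta$ for all $i\in B$. By compactness we may suppose that $P_B\to P$ and that the empirical distributions of $(P_{u_i})_{i\in B}$ converge to some $\pi$. Then $\pi$ is carried by the closed set $\{Q:|T(Q)-T(P)|\ge\delta/2\}$. But $\|P_B-\bar P_B\|\le\eta_n+4s_n\to0$, so $P=\int Q\,\pi(dQ)$. This contradicts (E).

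*Necessity.* Suppose $P=\int Q\,\pi(dQ)$ belongs to $\mathcal P$ and $T(P)$ is at distance $2r>0$ from $T(\operatorname{supp}\pi)$. Suppose a consistent estimator exists. Let $E_n$ be the event that it reports a point whose height is at distance less than $r$ from $T(P)$.

We construct a map that depends only on the first coordinate. Let $a_1=1$. At stage $j$, the map has been fixed on $(a_j,1]$, with values in $\operatorname{supp}\pi$. Give it temporarily the value $P$ on $[0,a_j]$. By consistency, $E_{n_j}$ has probability at least 0.9 for some $n_j\ge j$.

Now divide $(0,a_j]$ into $M$ equal intervals and assign them independent values from $\pi$. Suppose no two of the $n_j$ design points share an interval. Then the conditional law of the responses, averaged over assignments, is the same as before. So for large $M$, some assignment gives $E_{n_j}$ probability at least 0.8. Retain it on $(a_{j+1},a_j]$, where $a_{j+1}=\min(a_j/2,\,0.1/n_j)$.

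Later stages change the map only on $[0,a_{j+1}]$. Under the final map, each $E_{n_j}$ therefore has probability at least 0.7. All heights of its surface lie in $T(\operatorname{supp}\pi)$, so $E_{n_j}$ implies an error greater than $r$. This is a contradiction. ∎

REMARK 4.1. Let $T$ be the mean. If the second moment is a strictly convex function of the mean on $\mathcal P$, Jensen's inequality gives (E). This covers compact parameter ranges of Poisson laws, gamma laws with fixed shape, and binomial laws with a fixed number $k\ge2$ of trials. The conclusions of Theorems 2.2 and 3.1 then hold too, since their proofs use only (2.1). For Bernoulli laws, (E) fails. So in Corollary 2.1, independence of errors and design cannot be replaced by $E(\varepsilon_i\mid u_i)=0$.

Nor can it be dropped for normal errors.

THEOREM 4.2. *Let $R>0$ and $0<\sigma_1<\sigma_2$. Let the design be uniform on $[0,1]^d$, and let $Z_i$ given $u_i$ be $N(f(u_i),\sigma^2(u_i))$. No estimator satisfies $d_H(\hat G_n,G)\to0$ in probability for all Borel functions $f$ and $\sigma$ with $|f|\le R$ and $\sigma_1\le\sigma\le\sigma_2$.*

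PROOF. By Theorem 4.1, it suffices to write $N(0,\sigma_2^2)$ as a mixture of admissible normal laws whose means are bounded away from zero.

Put $2\tau=\sigma_2^2-\sigma_1^2$ and $Q_{x,t}=N(x,\sigma_2^2-t)$ for $0\le t\le2\tau$. For bounded continuous $\psi$, the function $H(x,t)=\int\psi\,dQ_{x,t}$ is bounded and smooth, and satisfies $H_t+H_{xx}/2=0$.

Let $0<r\le R/4$. Let $W$ be a standard Brownian motion, and let $U$ be independent of $W$ and uniform on $[0,\tau]$. Define

$$S=\min\Big\{\inf\{t:|W_t|=R\},\ \inf\{t\ge\tau:|W_t|\le r\},\ \tau+U\Big\}.$$

Optional stopping of $H(W_t,t)$ gives $Q_{0,0}=EQ_{W_S,S}$. Write the law of $(W_S,S)$ as $\pi_1+\pi_2$, where $\pi_1$ is carried by $\{r\le|x|\le R\}$ and $\pi_2$ by $\{|x|<r,\ t=\tau\}$. The mass of $\pi_2$ is at most $P(|W_\tau|<r)\le r/\sqrt\tau$.

We claim that $\pi_1$ dominates $b$ times Lebesgue measure on

$$\Lambda=\{R/2\le|y|\le3R/4\}\times[\tau,2\tau],$$

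with $b>0$ independent of $r$. Let $e$ be the positive first Dirichlet eigenfunction of the interval $I=(R/4,7R/8)$. At time $\tau$, Brownian motion killed at $\pm R$ has density at least $b_0e$ on $I$, for some $b_0>0$. The paths that then remain in $I$ until time $\tau+t$ have density at least $b_0\exp(-\lambda t)e$, where $\lambda$ depends only on $R$. Multiply by the density $1/\tau$ of $U$ and use symmetry. This proves the claim.

By Lemma 4 in the Appendix, for $|x|\le R/4$,

$$Q_{x,\tau}=\iint_\Lambda k(x;y,t)\,Q_{y,t}\,dy\,dt,\qquad |k|\le A,$$

where $A$ depends only on $R$ and $\tau$. We may therefore replace $\pi_2$ by the signed measure on $\Lambda$ with density $\int k\,d\pi_2$, without changing the mixture. This density is at most $Ar/\sqrt\tau$ in absolute value. For $r$ so small that $Ar/\sqrt\tau\le b$, its sum with $\pi_1$ is nonnegative. The sum represents $Q_{0,0}$, so it has mass one, and it is carried by $\{r\le|x|\le R\}$. Thus (E) fails. ∎

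Finally we return to model (1.1). With equal window sizes $w_n$, the RDKE is based on

$$M_n(\theta,x,y)=\frac1{nw_n^2}\sum_iZ_iK_\theta\Big(\frac{u_i-(x,y)}{w_n}\Big).$$

Here $K_\theta$ is the rotation through $\theta$ of $K_2-K_1$, where $K_2$ and $K_1$ are Lipschitz densities supported in $[-\frac12,\frac12]\times[0,1]$ and $[-\frac12,\frac12]\times[-1,0]$. The estimate of $\phi(x)$ maximizes $\max_\theta|M_n(\theta,x,y)|$ over $y\in[b_n,1-b_n]$, with $b_n=\sqrt5\,w_n/2$.

THEOREM 4.3. *Consider the functions (1.1) with $g$ and $\phi$ continuous, $0<\phi<1$, and $C$ an unknown positive constant.*

*(i) Suppose $0\le f\le1$, the design is i.i.d. uniform, and the responses are Bernoulli with mean $f$. Then no estimator of $\phi(1/2)$ is consistent in probability for all such $f$.*

*(ii) Let the design be the regular $N\times N$ grid, with $n=N^2$. Suppose $w_n\to0$ and $Nw_n/\log n\to\infty$. Then for some such $f$ the RDKE of $\phi(1/2)$ is inconsistent, even without noise.*

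PROOF. Both parts use one construction. Start with $g_1=1/4$, $\phi_1=3/4$ and $t_1=1/16$. Given $g_j$, $\phi_j$ and $t_j$, put

$$f_j=g_j+\tfrac12I_{y>\phi_j(x)},\qquad f_j'=g_j+\tfrac12P\{y>\phi_j(x)+t_jU\}+t_jI_{y>1/4},$$

where $U$ is uniform on $[-1,1]$. The middle term of $f_j'$ is continuous, so $f_j'$ belongs to the model and has jump location curve $y=1/4$. We shall set

$$g_{j+1}=g_j+t_jS_j(y),\qquad\phi_{j+1}=\phi_j+t_jV_j(x),\qquad 0<t_{j+1}\le t_j/2,$$

with continuous functions $0\le S_j\le1$ and $|V_j|\le1$. The uniform limits satisfy $1/4\le g\le3/8$ and $5/8\le\phi\le7/8$. They define a function $f$ in the model, with $C=1/2$.

(i) Suppose $\hat\phi$ is consistent. Under $f_j'$, the event $\{\hat\phi(1/2)<1/2\}$ has probability at least 0.9 at some sample size $n_j\ge j$.

Divide $[0,1]$ into $M$ equal intervals. On the central fraction $1-1/M$ of each, let $V_j$ equal an independent copy of $U$, and interpolate continuously. Let $S_j=I_{y>1/4}$ outside a strip of width $1/M$. With probability tending to one as $M\to\infty$, the design points avoid this strip and their abscissae lie in distinct central parts. The responses under $f_{j+1}$, averaged over $V_j$, then have the same conditional law as under $f_j'$.

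So for some $M$ and some realization of $V_j$, the event has probability at least 0.8 under $f_{j+1}$. Choose $t_{j+1}\le1/(30n_j)$. Since $\int|f-f_{j+1}|\le3t_{j+1}$, the event has probability at least 0.7 under $f$ at every $n_j$. This contradicts $\phi(1/2)\ge5/8$.

(ii) Write $M_n[F]$ for the statistic computed from the noiseless values of $F$, at $x=1/2$. By Riemann sum approximation, $M_n[F]\to0$ uniformly in $(\theta,y)$ for each fixed continuous $F$. Hence $M_n[f_j']\to t_j$ at $(\theta,y)=(0,1/4)$, while $M_n[f_j']\to0$ uniformly over $y\ge1/2$.

Let $V_j$ take independent uniform values on the $N$ columns, and let $S_j$ agree with $I_{y>1/4}$ on the rows. Then $M_n[f_{j+1}-f_j']$ is a sum of $O(Nw_n)$ independent centered terms, each of size $O(1/(Nw_n))$. It is $O(1/w_n)$-Lipschitz in $(\theta,y)$. Hoeffding's inequality on a net of $O(w_n^{-2})$ points shows that its supremum tends to zero in probability.

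So for some $n_j\ge j$ and some realization of $V_j$, the value of $|M_{n_j}[f_{j+1}]|$ at $(0,1/4)$ exceeds its supremum over $y\ge1/2$ by at least $t_j/2$. We may also require that no grid point lie on $\phi_{j+1}$, since this holds a.s. Choose $t_{j+1}$ so small that later changes move the curve across no point of this grid and change $M_{n_j}$ by less than $t_j/4$. For $f$, the RDKE is then below $1/2$ at every $n_j$. ∎

## Appendix

The design is treated as fixed, and we write $f_i=f(u_i)$. Define

$$\kappa_0=Ee^{-|\varepsilon_1-\varepsilon_2|},\qquad \rho(a)=\kappa_0-Ee^{-|a+\varepsilon_1-\varepsilon_2|},\qquad R_B=\frac1{|B|^2}\sum_{i,j\in B}\rho(f_i-f_j).$$

LEMMA 1. *(a) We have $0\le\rho(a)\le\min(1,|a|)$, and $\rho_*(\delta)=\inf_{|a|\ge\delta}\rho(a)>0$ for every $\delta>0$.*

*(b) Almost surely, for all large $n$, every block satisfies $|\kappa_B-\kappa_0+R_B|\le4s_n$.*

PROOF. Let $\chi$ be the characteristic function of $\varepsilon_1$. Since $e^{-|z|}$ is the characteristic function of the Cauchy law,

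$$\rho(a)=\int\frac{|\chi(t)|^2(1-\cos ta)}{\pi(1+t^2)}\,dt.$$

This is positive for $a\ne0$, because $\chi$ does not vanish near zero. By its definition, $\rho$ is 1-Lipschitz, is at most 1, vanishes at zero, and tends to $\kappa_0>0$ as $|a|\to\infty$. This proves (a).

Separating the diagonal terms gives $E\kappa_B=\kappa_0-R_B+(1-\kappa_0)/|B|$. Changing one error changes $\kappa_B$ by at most $2/|B|$. The bounded differences inequality (McDiarmid, 1989) yields

$$P(|\kappa_B-E\kappa_B|>3s_n)\le2\exp(-9|B|s_n^2/2)\le2n^{-9/2}.$$

There are at most $n$ blocks, and $1/m_n\le s_n$. The Borel–Cantelli lemma gives (b). ∎

LEMMA 2. *For each $\delta>0$ there is $r(\delta)>0$ such that the following holds a.s. for all large $n$. Every block with $R_B\le r(\delta)$ contains an index $i(B)$ with*

$$|v_B-f_{i(B)}|\le2\delta,\qquad \frac{\#\{j\in B:|f_j-f_{i(B)}|>\delta\}}{|B|}\le\frac{R_B}{\rho_*(\delta)}.$$

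PROOF. Choose $i=i(B)$ with $|B|^{-1}\sum_{j\in B}\rho(f_i-f_j)\le R_B$. The second inequality is then Markov's inequality. Denote its left side by $p$.

The function $\Psi(a)=E\arctan(\varepsilon_1+a)$ is strictly increasing, and $\Psi(0)=0$. So $q=\min\{\Psi(\delta),-\Psi(-\delta)\}$ is positive. By Hoeffding's inequality, $m_n/\log n\to\infty$ and the Borel–Cantelli lemma, a.s. for large $n$ all blocks satisfy

$$\Big||B|^{-1}\sum_{j\in B}\arctan(\varepsilon_j\pm\delta)-\Psi(\pm\delta)\Big|<q/2.$$

Take $r(\delta)=q\rho_*(\delta)/(2\pi)$, so that $\pi p\le q/2$. If $|f_j-f_i|\le\delta$, then $Z_j-f_i-2\delta\le\varepsilon_j-\delta$. The range of $\arctan$ has length $\pi$, so

$$|B|^{-1}\sum_{j\in B}\arctan(Z_j-f_i-2\delta)<\Psi(-\delta)+q/2+\pi p\le0.$$

Hence $v_B<f_i+2\delta$. The lower bound follows in the same way. ∎

LEMMA 3. *Under (D), all but $o(n)$ indices belong to blocks, and*

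$$\frac1n\sum_B|B|R_B\to0. \tag{A.1}$$

PROOF. Fix $\delta>0$. By Lusin's theorem, there are a compactly supported continuous function $f_0$ and a bounded open set $K$ such that the open set

$$O=\{(u,v):u\in K,\ |v-f_0(u)|<\delta\}$$

has $\nu(O)>1-\delta$. Call $i$ regular if $(u_i,f_i)\in O$. By (D), at most $\delta n$ indices are irregular for large $n$.

The set $K$ meets $O(h_n^{-d})$ cubes. So the number of regular indices outside blocks is $O(m_nh_n^{-d})=o(n)$.

By uniform continuity of $f_0$, two regular indices in one block satisfy $|f_i-f_j|\le3\delta$ for large $n$. Lemma 1(a) then gives

$$|B|R_B\le3\delta|B|+2\,\#\{i\in B:i\text{ is irregular}\}.$$

The left side of (A.1) is therefore at most $5\delta$ for large $n$. Since $\delta$ is arbitrary, both conclusions follow. ∎

A PROOF OF THEOREM 2.1. Work on the event of probability one where Lemma 1(b) holds and Lemma 2 holds for all rational $\delta$. By Lemma 3, blocks exist for large $n$, and $R_{\min}=\min_BR_B\to0$. Lemma 1(b) gives, for all blocks,

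$$|e_B-(R_B-R_{\min})|\le8s_n. \tag{A.2}$$

By (A.1) and (A.2), $\eta_n\to0$. Consequently,

$$\max_{B\text{ kept}}R_B\le\eta_n+R_{\min}+8s_n\to0. \tag{A.3}$$

Fix a rational $\delta>0$. By (A.3), Lemma 2 applies to every kept block for large $n$. Each point $(u_j,v_B)$ of $\hat G_n$ is then within $\sqrt d\,h_n+2\delta$ of $(u_{i(B)},f_{i(B)})$, which belongs to $G$. This proves (i).

By (1.4), the fraction of indices in discarded blocks is at most

$$\frac1{n\eta_n}\sum_B|B|e_B\le\eta_n.$$

Only $o(n)$ indices lie outside blocks. Within a kept block, the fraction of indices with $|v_j-f_j|>3\delta$ is at most $R_B/\rho_*(\delta)$, which tends to zero uniformly by (A.3). This proves (iii).

Finally, let $z\in G$ and $\delta>0$. The open ball of radius $\delta$ about $z$ has positive $\nu$-measure. By (D), the fraction of the points $(u_i,f_i)$ in this ball is bounded away from zero for large $n$. By (iii), one of these indices is kept and has $|v_i-f_i|\le\delta$. Hence $\operatorname{dist}(z,\hat G_n)\le2\delta$ for large $n$. This proves (ii). ∎

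The last lemma was used for Theorem 4.2. It rests on a fundamental solution of the heat equation that vanishes after a finite time, an idea due to Jones (1977). We include the construction.

LEMMA 4. *Let $R,\tau>0$ and $\Lambda=\{R/2\le|y|\le3R/4\}\times[\tau,2\tau]$. There is a bounded measurable function $k$ such that every smooth solution of $H_t+H_{yy}/2=0$ on $\{(y,t):\tau\le t\le2\tau\}$ satisfies*

$$H(x,\tau)=\iint_\Lambda k(x;y,t)H(y,t)\,dy\,dt,\qquad|x|\le R/4.$$

PROOF. Let $\xi$ be a smooth function equal to 1 for $t\le\tau/2$ and to 0 for $t\ge\tau$, with $|\xi^{(j)}|\le A_0^{j+1}(j!)^{3/2}$ for all $j$. This is a standard Gevrey cutoff. For $t>0$ put

$$F(t)=\frac{\xi(t)}{\sqrt{2\pi t}},\qquad \Phi(y,t)=\sum_{j\ge0}\frac{2^jF^{(j)}(t)\,y^{2j}}{(2j)!}.$$

On compact subsets of $t>0$, the derivatives of $F$ obey bounds of the same form as those of $\xi$. Since $(2j)!\ge(j!)^2$, the series and its derivatives converge locally uniformly. Termwise differentiation gives $\Phi_t=\Phi_{yy}/2$. For $t<\tau/2$ the series sums to the heat kernel $(2\pi t)^{-1/2}e^{-y^2/(2t)}$, and $\Phi(\cdot,\tau)=0$.

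Let $\zeta$ be smooth, equal to 1 on $|y|\le R/2$ and to 0 on $|y|\ge3R/4$. For $0<t\le\tau$ define

$$k(x;y,\tau+t)=\zeta'(y)\Phi_y(y-x,t)+\tfrac12\zeta''(y)\Phi(y-x,t).$$

This function is supported in $\Lambda$. It is bounded, because $|y-x|\ge R/4$ there. Integration by parts gives

$$\frac d{dt}\int\zeta(y)\Phi(y-x,t)H(y,\tau+t)\,dy=-\int k(x;y,\tau+t)H(y,\tau+t)\,dy.$$

The integral on the left tends to $H(x,\tau)$ as $t\downarrow0$ and vanishes at $t=\tau$. Integrating over $t$ proves the lemma. ∎
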